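# The Exact Error of Random Fourier Features for Kernel Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features (RFF) are a standard way of scaling up kernel methods, including those that work with derivatives. Chamakh, Gobet and Szabó bounded the uniform error of RFFs for kernel derivatives of any order, up to constants, when the spectral measure has a finite α-exponential Orlicz norm. We determine this error and remove the Orlicz condition. For a Hölder continuous kernel with polynomial decay, the error of $M$ features on a compact set $S$ equals an explicit Orlicz norm of the spectral monomial, up to a remainder that does not depend on $S$. This norm is generated by the logarithm of the Bessel function $I_0$. The formula needs only a first moment of the monomial, and the remainder is $\mathcal O(M^{-1/2})$ under a moment of order above two. We deduce the exact constant in the known rate, a necessary and sufficient condition for that rate, the limit of the error on exponentially large domains, and the rates for Matérn kernels. We also sharpen the underlying deviation inequality for unbounded empirical processes.

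**Keywords:** random Fourier features, kernel derivative, Orlicz norm, unbounded empirical processes, empirical characteristic function

## 1. Introduction

Many kernel algorithms use derivatives of the unknown function as well as its values. Examples are Hermite learning (Zhou, 2008) and density estimation in infinite-dimensional exponential families (Sriperumbudur et al., 2017). The representer theorem reduces such tasks to computations with the kernel derivatives $\partial^{\mathbf p,\mathbf q}k$, which are expensive on large samples. The RFF method (Rahimi and Recht, 2007) lowers the cost by replacing the spectral measure $\Lambda$ of a shift-invariant kernel with the empirical measure of $M$ random frequencies. Our subject is the resulting error on a compact set $S\subset\mathbb R^d$,

$$\mathcal E_M(S):=\sup_{\mathbf x,\mathbf y\in S}\left|\widehat{\partial^{\mathbf p,\mathbf q}k}(\mathbf x,\mathbf y)-\partial^{\mathbf p,\mathbf q}k(\mathbf x,\mathbf y)\right|.\tag{1}$$

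The closest earlier results are the following.

- **Kernel values:** For $\mathbf p=\mathbf q=\mathbf 0$ and sets $S_M$ of diameter $|S_M|$, Sriperumbudur and Szabó (2015) proved
$$\mathcal E_M(S_M)=\mathcal O_{a.s.}\left(\sqrt{\frac{(\log|S_M|)_+\vee\log M}{M}}\right).\tag{2}$$
- **Empirical characteristic functions:** On a fixed interval, the central limit theorem and the law of the iterated logarithm were characterized by Marcus (1981) and Lacey (1989). On growing intervals, Csörgő and Totik (1983) identified $\log|S_M|=o(M)$ as the threshold for consistency.
- **Kernel derivatives:** The rate (2) was obtained for bounded spectra by Sriperumbudur and Szabó (2015), and under a Bernstein condition by Szabó and Sriperumbudur (2019). Chamakh, Gobet and Szabó (2020), cited below as CGS, proved it for all orders when $\int e^{c\|\boldsymbol\omega\|_2^\alpha}\mathrm d\Lambda<\infty$ for some $\alpha,c>0$. They derived it from a general deviation inequality.
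- **Unbounded empirical processes:** The inequality of CGS builds on Adamczak (2008). Related bounds treat sub-Weibull envelopes (Kuchibhotla and Chakrabortty, 2022), log-normal type tails (Chamakh et al., 2021) and polynomial moments (Einmahl and Li, 2008; Marchina, 2021). Wu and Yang (2026) avoid a factor $\log M$ for sub-exponential envelopes, and Chang (2026) finds worst-case expected maxima of finite classes up to constants. For scalar sums, sharp heavy-tail exponents are known (Nagaev, 1979; Bakhshizadeh et al., 2023).

The RFF guarantees above are upper bounds with non-sharp constants. Our main result, Theorem 3, is two-sided and has leading constant one. With $H(S)$ the metric entropy of $S-S$ at scale 1, it states that

$$\mathcal E_M(S)=\Phi\left(\frac{H(S)}M\right)+\text{remainder},\qquad \Phi(u)=\inf_{\lambda>0}\frac{u+\int\log I_0(\lambda\boldsymbol\omega^{\mathbf p+\mathbf q})\,\mathrm d\Lambda(\boldsymbol\omega)}{\lambda},\tag{3}$$

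with a remainder that is small uniformly over all compact sets. To our knowledge this is new even for the values of the Gaussian kernel. Table 1 lists some consequences. Fluctuations are controlled by Theorem 1, which extends the inequality of CGS to envelopes with only a first moment, and has optimal Gaussian and heavy-tail constants in the Orlicz case.

| Reference | Assumptions | Almost sure behaviour of $\mathcal E_M(S_M)$ |
|---|---|---|
| CGS | α-exponential Orlicz spectrum | upper bound (2) |
| Corollary 5(ii) | $\boldsymbol\omega^{\mathbf p+\mathbf q}\in L^2$, $k$ Hölder | upper bound (2); $L^2$ is necessary if $k$ vanishes at infinity |
| Corollary 5(ii) | in addition, $k$ decays polynomially | $\Phi(H(S_M)/M)+\mathcal O(\sqrt{\log M/M})$ |
| Corollary 5(i) | $\boldsymbol\omega^{\mathbf p+\mathbf q}\in L^1$, $k$ vanishes at infinity | $\Phi(H(S_M)/M)+o(1)$ |

Table 1: Guarantees for kernel derivatives of arbitrary order.

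The proof shows that, for most pairs $\mathbf z,\mathbf z'$, the phases $\boldsymbol\omega^\top\mathbf z$ and $\boldsymbol\omega^\top\mathbf z'$ act as independent uniform angles, also independent of the amplitude $\boldsymbol\omega^{\mathbf p+\mathbf q}$. The problem then resembles the random energy model of Derrida (1981). Several tools are borrowed. Exceptional points are counted by the Halász–Montgomery large values argument (Montgomery, 1971). A second moment bound is strengthened by concentration, as in Frieze (1990). The truncation level is a version of the $K$-function of Klass (1976). A classical relative of (3) is the exact maximum of trigonometric polynomials with random signs (Halász, 1973).

Section 2 sets up the problem and Section 3 states the results. Section 4 collects the properties of $\Phi$, and Section 5 contains the proofs.

## 2. Problem Formulation

**Notations:** We write $\Lambda g=\int g\,\mathrm d\Lambda$, $\|g\|_{L^2}=(\Lambda|g|^2)^{1/2}$ and $\hat g(\mathbf z)=\int g(\boldsymbol\omega)e^{\mathrm i\boldsymbol\omega^\top\mathbf z}\mathrm d\Lambda(\boldsymbol\omega)$. For a real random variable, $\|X\|_{\Psi_\gamma}=\inf\{c>0:\mathbb Ee^{(|X|/c)^\gamma}\le2\}$. Let

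$$I_0(a)=\frac1\pi\int_0^\pi e^{a\cos t}\mathrm dt,\qquad \ell=\log I_0.$$

A set is *$r$-separated* if its points are at mutual distance at least $r$. It is *$n$-coverable* if it lies in a union of at most $n$ closed unit balls. By comparing volumes, a ball of radius $R$ contains at most $(1+2R/r)^d$ points of an $r$-separated set. All processes indexed by $\mathbf z$ are continuous, so their suprema can be taken over countable sets. The letters $C,c$ denote positive constants that may change from line to line.

Let $k$ be a continuous, bounded, shift-invariant real kernel, and abbreviate $k(\mathbf z)=k(\mathbf z,\mathbf 0)$. After normalization, $k(\mathbf z)=\int e^{\mathrm i\boldsymbol\omega^\top\mathbf z}\mathrm d\Lambda(\boldsymbol\omega)$ for a symmetric probability measure $\Lambda$. Fix $\mathbf p,\mathbf q\in\mathbb N^d$ and put

$$W(\boldsymbol\omega)=\boldsymbol\omega^{\mathbf p}(-\boldsymbol\omega)^{\mathbf q},\qquad\theta=\pi|\mathbf p+\mathbf q|/2.$$

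Let $\boldsymbol\omega_1,\boldsymbol\omega_2,\ldots$ be i.i.d. with law $\Lambda$, and let $\Lambda_M$ be the empirical measure of the first $M$ of them. With $S_\Delta=S-S$, the error (1) is

$$\mathcal E_M(S)=\sup_{\mathbf z\in S_\Delta}\left|(\Lambda_M-\Lambda)\left[W(\boldsymbol\omega)\cos(\boldsymbol\omega^\top\mathbf z+\theta)\right]\right|.\tag{4}$$

Let $H(S)$ be the logarithm of the largest cardinality of a 1-separated subset of $S_\Delta$. Then $S_\Delta$ is $e^{H(S)}$-coverable, and

$$H(S)\le d\log(1+2|S|),\qquad H(S)\ge d\log|S|\quad\text{if $S$ is a ball}.\tag{5}$$

For $w\in L^1(\Lambda)$ and $u\ge0$, define

$$\psi_w(\lambda)=\Lambda[\ell(\lambda w)],\qquad\Phi_w(u)=\inf_{\lambda>0}\frac{u+\psi_w(\lambda)}\lambda,\qquad\Phi=\Phi_W.\tag{6}$$

For $u>0$, $\Phi_w(u)$ is an Orlicz norm of $w$ in Amemiya's form. We call it the *Bessel–Orlicz norm*.

## 3. Main Result

We first treat the fluctuations of general empirical processes, and then locate the RFF error.

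**Theorem 1 (Concentration of processes with unbounded envelope)** *Let $X_1,\ldots,X_M$ be independent, and let $\mathcal F$ be a countable class of measurable functions with measurable envelope $F$. Let $\tau>0$ and $\Psi:[\tau,\infty)\to(0,\infty)$ be such that $\log\Psi$ is concave, $\Psi(y)/y$ is nondecreasing, and*

$$\sum_{m=1}^M\mathbb E\left[\Psi(F(X_m))\mathbb 1_{F(X_m)>\tau}\right]\le\Psi(\tau).\tag{7}$$

*Put $Z=\sup_{f\in\mathcal F}\frac1M\sum_m(f(X_m)-\mathbb Ef(X_m))$, $\sigma^2=\sup_{f\in\mathcal F}\frac1M\sum_m\operatorname{Var}f(X_m)\in[0,\infty]$ and*

$$v=\left(\sigma^2+4\tau\mathbb EZ\right)\wedge\frac1M\sum_m\mathbb E(F(X_m)\wedge\tau)^2.$$

*Then for all $x>0$ and $y\ge\tau$,*

$$\mathbb P\left(|Z-\mathbb EZ|>\sqrt{\frac{2vx}M}+\frac{y+(8x+4)\tau}M\right)\le2e^{-x}+\frac{e\,\Psi(\tau)}{\Psi(y)}.\tag{8}$$

**Remark 2**

(i) ***Orlicz envelopes:*** Let $\gamma\in(0,1]$, and let $(b,t)$ be either of the pairs
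$$\left(\max_m\|F(X_m)\|_{\Psi_\gamma},\ \log(2M)\vee\gamma^{-1}\right),\qquad\left(\big\|\max_mF(X_m)\big\|_{\Psi_\gamma},\ \log4\vee\gamma^{-1}\right).$$
With $\tau=bt^{1/\gamma}$, and with probability at least $1-3e^{-x}$,
$$|Z-\mathbb EZ|\le\sqrt{\frac{2vx}M}+\frac bM\left[(x+t+1)^{1/\gamma}+(8x+4)t^{1/\gamma}\right].\tag{9}$$

(ii) ***Comparison with CGS:*** The second pair recovers Theorem 1 of CGS up to constants depending on $\gamma$. The first pair improves it. For i.i.d. envelopes with Weibull tails, the bounds of CGS and Adamczak (2008) contain a term of order $b(x\log M)^{1/\gamma}/M$. If $\gamma<1$, the last term of (9) is of smaller order as $x,M\to\infty$.

(iii) ***Sharpness:*** Neither the factor 2 under the root nor, for $\gamma<1$, the coefficient 1 of $(x+t+1)^{1/\gamma}$ can be lowered. Adamczak's inequality already has a Gaussian factor arbitrarily close to 2, so the gain over it lies in the heavy-tail term.

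(iv) ***Heavier tails:*** One may take $\Psi(y)=y^r$ and $\tau^r=\sum_m\mathbb EF^r(X_m)$ for any $r\ge1$.

For RFFs we use the following assumptions, in which $\delta\in(0,1]$ is arbitrary. **Assumption 1 is always in force.** The others are imposed only where stated.

1. **Integrability:** $0<\Lambda|W|<\infty$.
2. **Hölder continuity:** $\int\|\boldsymbol\omega\|_2^\delta\,\mathrm d\Lambda<\infty$.
3. **Decay:** (a) $k(\mathbf z)\to0$ as $\|\mathbf z\|_2\to\infty$; or, more strongly, (b) $|k(\mathbf z)|\le C(1+\|\mathbf z\|_2)^{-\delta}$.
4. **A moment above two:** $\Lambda|W|^{2+\delta}<\infty$.

The Orlicz condition of CGS implies Assumptions 2 and 4. Set $r_M=M^{-1/2}$ if Assumption 4 holds, and $r_M=\Phi(\log(eM)/M)$ otherwise. In both cases $r_M\to0$.

**Theorem 3 (Exact error of RFFs)** *The following hold with constants that depend on neither $M\ge1$ nor the nonempty compact set $S\subset\mathbb R^d$.*

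*(a) Under Assumption 2, $\ \mathbb E\mathcal E_M(S)\le3\Phi(H(S)/M)+Cr_M$.*

*(b) Under Assumptions 2 and 3(b),*

$$\mathbb E\left|\mathcal E_M(S)-\Phi\left(\frac{H(S)}M\right)\right|\le Cr_M.\tag{10}$$

*(c) Under Assumption 3(a), the left side of (10) tends to zero as $M\to\infty$, uniformly in $S$. If Assumptions 2 and 4 also hold, it is at most $\eta\,\Phi(H(S)/M)+C_\eta M^{-1/2}$ for every $\eta>0$.*

Together, the two theorems turn the finite-sample guarantee of CGS into a two-sided estimate.

**Corollary 4 (Finite-sample error for Orlicz spectra)** *Suppose that $\int e^{c\|\boldsymbol\omega\|_2^\alpha}\mathrm d\Lambda<\infty$ and that Assumption 3(b) holds. Let $\gamma=\alpha/(\alpha\vee|\mathbf p+\mathbf q|)$, $b=\|W\|_{\Psi_\gamma}$ and $t=\log(2M)\vee\gamma^{-1}$. For every $M$, $S$ and $x>0$, with probability at least $1-3e^{-x}$,*

$$\left|\mathcal E_M(S)-\Phi\left(\frac{H(S)}M\right)\right|\le\frac{C+\|W\|_{L^2}\sqrt{2x}}{\sqrt M}+\frac bM\left[(x+t+1)^{1/\gamma}+(8x+4)t^{1/\gamma}\right].\tag{11}$$

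*Without Assumption 3, the right side still bounds $\mathcal E_M(S)-3\Phi(H(S)/M)$.*

**Corollary 5 (Almost sure behaviour)** *Let $(S_M)$ be any sequence of nonempty compact sets, and let $H_M=H(S_M)$.*

*(i) Under Assumption 3(a), $\mathcal E_M(S_M)-\Phi(H_M/M)\to0$ a.s. In particular, the approximation is consistent if and only if $H_M=o(M)$.*

*(ii) Let Assumption 2 hold and $\Lambda W^2<\infty$. Then $\mathcal E_M(S_M)=\mathcal O_{a.s.}(\sqrt{(H_M\vee\log M)/M})$, which implies (2). If Assumption 3(b) also holds,*

$$\mathcal E_M(S_M)=\Phi(H_M/M)+\mathcal O_{a.s.}\left(\sqrt{\log M/M}\right).$$

*Conversely, if Assumption 3(a) holds and $\Lambda W^2=\infty$, then (2) fails, even in probability, for some balls with $\log|S_M|=o(M)$.*

*(iii) Under Assumptions 2 and 4, (2) holds with $\log\log M$ in place of $\log M$. If moreover Assumption 3(a) holds, the sets increase and $H_M/\log\log M\to\infty$, then $\mathcal E_M(S_M)/\Phi(H_M/M)\to1$ a.s.*

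**Remark 6**

(i) ***The constant in the known rate:*** Take any kernel with Orlicz spectrum that vanishes at infinity, such as the Gaussian or the inverse multiquadric. On increasing balls with $\log\log M\ll\log|S_M|\ll M$, Corollary 5(iii) and Section 4(v) give
$$\mathcal E_M(S_M)\sim\|\boldsymbol\omega^{\mathbf p+\mathbf q}\|_{L^2}\sqrt{\frac{d\log|S_M|}M}\quad\text{a.s.}$$

(ii) ***Beyond the Csörgő–Totik threshold:*** If $k$ vanishes at infinity, the error on balls of diameter $e^{cM}$ converges a.s. to $\Phi(cd)$. This limit moves continuously from $0$ to $\Lambda|W|$ as $c$ goes from $0$ to $\infty$.

(iii) ***Matérn kernels:*** Their spectral density is proportional to $(1+\|\boldsymbol\omega\|_2^2)^{-\nu-d/2}$, so no exponential Orlicz condition holds. Assumptions 1, 2 and 3(b) hold for every order $n=|\mathbf p+\mathbf q|<2\nu$. For $n\ge1$ one has $\Lambda(|W|>t)\asymp t^{-2\nu/n}$ as $t\to\infty$. By Section 4(i), as $\lambda\to0$, $\psi_W(\lambda)$ has order $\lambda^2$, $\lambda^2\log(1/\lambda)$ or $\lambda^{2\nu/n}$ according as $n<\nu$, $n=\nu$ or $n>\nu$. Correspondingly, as $u\to0$,
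$$\Phi(u)\asymp\sqrt u,\qquad\Phi(u)\asymp\sqrt{u\log(1/u)},\qquad\Phi(u)\asymp u^{1-n/(2\nu)}.$$
In all three cases (10) gives $\mathcal E_M(S_M)/\Phi(H_M/M)\to1$ in $L^1$ whenever $H_M/\log M\to\infty$.

(iv) ***Limits of the result:*** The remainder $M^{-1/2}$ cannot be improved in general, since $H(S)=0$ on a small ball while the error is of order $M^{-1/2}$. Some decay is needed in (b) and (c), since a finitely supported $\Lambda$ has expected error $\mathcal O(M^{-1/2})$ on all of $\mathbb R^d$. The constants in the remainders depend on $\Lambda,\mathbf p,\mathbf q$, and we claim no uniformity in $d$.

## 4. Properties of the Bessel–Orlicz Norm

Let $w\in L^1(\Lambda)$. The following facts are proved in Section 5.9.

(i) Young function: $\ell$ is even and convex, and $c_0(a^2\wedge|a|)\le\ell(a)\le(a^2/4)\wedge|a|$ for an absolute $c_0\in(0,1)$. Moreover, $\cosh a\le I_0(\sqrt2a)$, and $I_0(a)\ge\frac t\pi e^{|a|\cos t}$ for $t\in(0,\pi]$.

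(ii) Dependence on $w$: $\Phi_w(u)$ is nondecreasing in $|w|$, and $\Phi_{w+w'}\le\Phi_w+\Phi_{w'}$.

(iii) Dependence on $u$: $\Phi_w$ is continuous, nondecreasing and concave, with $\Phi_w(0)=0$. Hence it is subadditive, and $\Phi_w(tu)\le t\Phi_w(u)$ for $t\ge1$.

(iv) Size: $\cos(\pi e^{-u})\Lambda|w|\le\Phi_w(u)\le\Lambda|w|\wedge(\|w\|_{L^2}\sqrt u)$.

(v) Small argument: $\Phi_w(u)/\sqrt u\to\|w\|_{L^2}\in[0,\infty]$ as $u\downarrow0$. In particular $\Phi(u)\ge c\sqrt{u\wedge1}$.

(vi) Restricted infimum: For $u,\bar\lambda>0$ there is $\lambda\in(0,\bar\lambda]$ with $(u+\psi_w(\lambda))/\lambda\le\Phi_w(u)+u/\bar\lambda$.

(vii) Truncation: If $\tau=2M\Phi(1/M)$ and $w=W\mathbb 1_{|W|\le\tau}$, then $\Lambda w^2\le\tau^2/(c_0M)$ and $\Lambda|W-w|\le\tau/(c_0M)$.

(viii) Maximal inequality: If $|g_1|,\ldots,|g_N|\le|w|$, then $\mathbb E\max_j|(\Lambda_M-\Lambda)g_j|\le2\sqrt2\,\Phi_w(\log(2N)/M)$.

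## 5. Proofs

Sections 5.1–5.2 deal with Theorem 1. Sections 5.3–5.6 analyse bounded weights, and Sections 5.7–5.8 deduce the RFF results. The inequalities taken from the literature are stated in Section 5.10.

### 5.1 Proof of Theorem 1

The next lemma uses the martingale method of Yurinskii (1974).

**Lemma 7** *Let $X_1,\ldots,X_M$ be independent, let $(c_j)$ be a bounded countable family of reals, and let $|g_j|\le F\le\tau$. Put $U=\sup_j(c_j+\sum_mg_j(X_m))$ and $V=\sum_m\mathbb EF^2(X_m)$. Then $\operatorname{Var}U\le V$, and each of $\pm(U-\mathbb EU)$ exceeds $\sqrt{2Vx}+2\tau x$ with probability at most $e^{-x}$.*

*Proof.* Define $U^{(m)}$ by deleting the $m$-th summand, and let $\zeta_m=\mathbb E[U-U^{(m)}\mid X_1,\ldots,X_m]$. Then $|\zeta_m|\le F(X_m)$. As $U^{(m)}$ does not involve $X_m$, the Doob martingale of $U$ has increments $\zeta_m-\mathbb E[\zeta_m\mid X_1,\ldots,X_{m-1}]$. These are bounded by $2\tau$ and have conditional variance at most $\mathbb EF^2(X_m)$. This gives the variance bound, and Theorem 14 gives the tails. ∎

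**Unbounded part.** Let $Y_m=(F(X_m)-\tau)_+$ and $Y=\sum_mY_m$. For $y\ge\tau$ we have $y\le\tau\Psi(y)/\Psi(\tau)$, so (7) gives $\mathbb EY\le\tau$.

The function $\phi(y)=\log(\Psi(\tau+y)/\Psi(\tau))$ is concave and vanishes at zero, hence subadditive. By independence and (7),

$$\mathbb Ee^{\phi(Y)}\le\prod_m\mathbb Ee^{\phi(Y_m)}\le\prod_m\left(1+\frac{\mathbb E[\Psi(F(X_m))\mathbb 1_{F(X_m)>\tau}]}{\Psi(\tau)}\right)\le e.$$

Thus $\mathbb P(\tau+Y>y)\le e\Psi(\tau)/\Psi(y)$.

**Bounded part.** Define $\bar Z$ as $Z$, with every $f$ clipped to $[-\tau,\tau]$. Clipping does not increase variances, and

$$|Z-\bar Z|\le(Y+\tau)/M,\qquad|\mathbb EZ-\mathbb E\bar Z|\le2\tau/M.$$

If $v=\sigma^2+4\tau\mathbb EZ$, apply Theorem 13 with $c=2\tau$. Otherwise apply Lemma 7. In either case, with probability at least $1-2e^{-x}$,

$$|\bar Z-\mathbb E\bar Z|\le\sqrt{\frac{2(v+8\tau^2/M)x}M}+\frac{6\tau x}M\le\sqrt{\frac{2vx}M}+\frac{(8x+2)\tau}M,$$

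where we used $4\sqrt x\le2+2x$. Adding the bounds proves (8). ∎

### 5.2 Proof of Remark 2

**(i)** Take $\Psi(y)=e^{(y/b)^\gamma}$. Its logarithm is concave, and $\Psi(y)/y$ is nondecreasing on $[\tau,\infty)$ because $t\ge1/\gamma$. For the first pair, the sum in (7) is at most $2M\le e^t$.

For the second pair, let $F^*=\max_mF(X_m)$. Then $\mathbb P(F^*>\tau)\le2e^{-t}\le1/2$. Decomposing according to the first index at which $F(X_m)>\tau$, we get

$$2\ge\mathbb E\Psi(F^*)\ge\frac12\sum_m\mathbb E[\Psi(F(X_m))\mathbb 1_{F(X_m)>\tau}].$$

So (7) holds again. Now use (8) with $y=b(x+t+1)^{1/\gamma}$.

**(ii)** In the setting of CGS the envelope has a finite $\Psi_\gamma$-norm (their Section 5.5). Letting the truncation level tend to infinity in their inequality (32) gives $\mathbb EZ\le B$, where $B$ is their entropy bound. Moreover,

$$\sqrt{2vx/M}\le\sqrt{2\sigma^2x/M}+\mathbb EZ+2\tau x/M.$$

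For $x\ge1$, the second pair therefore gives $Z\le2B+\sqrt{2\sigma^2x/M}+C_\gamma\|F^*\|_{\Psi_\gamma}x^{1/\gamma}/M$ with probability at least $1-3e^{-x}$. This implies their bound up to constants.

**(iii)** Take a single function whose values $\xi_m$ are i.i.d. and symmetric, with $\mathbb P(|\xi_m|>y)=e^{-y^\gamma}(1+y^\gamma)^{-2}$. Then $\|\xi_m\|_{\Psi_\gamma}=1$ and $\mathbb EZ=0$. The central limit theorem shows that the factor 2 is needed. Since $\mathbb P(MZ>y)\ge\frac12\mathbb P(\xi_1>y)$, the upper $3e^{-x}$-quantile of $MZ$ is at least $(1-o(1))x^{1/\gamma}$ as $x\to\infty$ with $M$ fixed. This proves the second claim. ∎

### 5.3 Discretization

In Sections 5.3–5.6 we fix $M$, a measurable real weight $w$, and numbers $\tau,\varsigma>0$, $Q\ge2$, $\beta\in(0,1]$ such that

$$|w|\le\tau,\qquad\|w\|_{L^2}\le\varsigma,\qquad\left\|w\,\|\boldsymbol\omega\|_2^\beta\right\|_{L^2}\le Q\varsigma.\tag{12}$$

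In these sections, constants depend only on $d$ and $\beta$. Write

$$f_{\mathbf z}=w\cos(\boldsymbol\omega^\top\mathbf z+\theta),\qquad G_{\mathbf z}=(\Lambda_M-\Lambda)f_{\mathbf z},\qquad\mathcal G(T)=\mathbb E\sup_{\mathbf z\in T}|G_{\mathbf z}|,$$

with $\mathcal G(\emptyset)=0$. By Lemma 7, each such supremum has variance at most $\varsigma^2/M$. Hence

$$\mathcal G(T\cup T')\le\max\{\mathcal G(T),\mathcal G(T')\}+2\varsigma/\sqrt M.\tag{13}$$

**Lemma 8** *A nonempty $n$-coverable set $T$ has a finite subset $\mathcal Z$ with*

$$\log(2\#\mathcal Z)\le\log n+C_1\log(Q(2+\log n)),\qquad\mathcal G(T)\le\mathcal G(\mathcal Z)+C\varsigma/\sqrt M.$$

*Consequently,*

$$\mathcal G(T)\le3\Phi_w\left(\frac{\log n}M\right)+C\Phi_w\left(\frac{\log Q}M\right)+\frac{C\varsigma}{\sqrt M}.\tag{14}$$

*Proof.* Define $r$ by $r^{-\beta}=Q^2(1+\log n)$. Let $\mathcal Z=\mathcal Z_0\subset\mathcal Z_1\subset\cdots$, where $\mathcal Z_j$ is a maximal $2^{-j}r$-separated subset of $T$. Then $\#\mathcal Z_j\le n(3\cdot2^j/r)^d$, which gives the cardinality bound.

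Link each $\mathbf z\in\mathcal Z_{j+1}$ to a point $\mathbf z'\in\mathcal Z_j$ within distance $2^{-j}r$. Then $|f_{\mathbf z}-f_{\mathbf z'}|\le2|w|\|\boldsymbol\omega\|_2^\beta(2^{-j}r)^\beta$. The union of the $\mathcal Z_j$ is dense in $T$. Applying Section 4(viii) and (iv) to the links, we obtain

$$\mathcal G(T)-\mathcal G(\mathcal Z)\le\frac{CQ\varsigma}{\sqrt M}\sum_{j\ge0}(2^{-j}r)^\beta\sqrt{\log n+\log(3/r)+j}\le\frac{C\varsigma}{\sqrt M}.$$

Finally, $\log(2\#\mathcal Z)\le1.05\log n+C\log Q$ and $1.05\cdot2\sqrt2<3$. So (14) follows from Section 4(viii) and (iii). ∎

### 5.4 Decorrelation of the Phases

Assumption 3(a) is in force in Sections 5.4–5.6. Choose a nonincreasing function $R\ge1$ with $|k(\mathbf z)|\le t$ for $\|\mathbf z\|_2\ge R(t)$. For $\epsilon\in(0,1]$, let $K=K(\epsilon)\ge1$ satisfy $\Lambda[w^2\mathbb 1_{w^2>K\varsigma^2}]\le\epsilon\varsigma^2/2$, and put

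$$D(\epsilon)=\frac{8K}{\epsilon^2}\left[3R\left(\frac{\epsilon^2}{8K}\right)\right]^d.$$

**Lemma 9** *If $\|g\|_{L^2}\le1$ or $|g|\le w^2/\varsigma^2$, then $\{|\hat g|>\epsilon\}$ is $D(\epsilon)$-coverable.*

*Proof.* Let $\|g\|_{L^2}\le1$ and $t=\epsilon/(2\sqrt K)$. Take $R(t^2/2)$-separated points $\mathbf z_1,\ldots,\mathbf z_N$ in $\{|\hat g|>t\}$, and unimodular $c_j$ with $c_j\hat g(\mathbf z_j)>t$. By the Cauchy–Schwarz inequality,

$$N^2t^2\le\Big\|\sum_jc_je^{\mathrm i\boldsymbol\omega^\top\mathbf z_j}\Big\|_{L^2}^2\le\sum_{j,l}|k(\mathbf z_j-\mathbf z_l)|\le N+\frac{N^2t^2}2.$$

So $N\le2/t^2$. Balls of radius $R(t^2/2)$ around a maximal such family cover $\{|\hat g|>t\}$. This set is therefore $D(\epsilon)$-coverable, which settles the first case.

In the second case put $g_1=g\mathbb 1_{w^2\le K\varsigma^2}$. Then $\Lambda|g-g_1|\le\epsilon/2$ and $\|g_1\|_{L^2}\le\sqrt K$. Apply the preceding argument to $g_1/\sqrt K$. ∎

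For $\lambda>0$ write $a=\lambda w(\boldsymbol\omega)$, and define

$$\mathcal L_{\mathbf z}=\exp\left(M\lambda G_{\mathbf z}-M\Lambda_M[\ell(a)]\right),\qquad\chi=M\Lambda[a\ell'(a)-\ell(a)]\ge0,\qquad V=M\lambda^2\varsigma^2.$$

If the phases were uniform and independent of the amplitudes, $\mathcal L_{\mathbf z}$ would have conditional mean one given the amplitudes. The next lemma provides the substitute we need. Fix $\bar\lambda>0$ and $\kappa\in[1,M]$. With a sufficiently large absolute constant $C_2$, set

$$A=1\vee\bar\lambda\tau,\qquad\epsilon=1\wedge\frac{\kappa}{C_2A^3M\bar\lambda^2\varsigma^2},\qquad n=40\epsilon^{-2}D(\epsilon).\tag{15}$$

**Lemma 10** *Let $0<\lambda\le\bar\lambda$ and $0<s\le1/2$. There are $n$-coverable sets $\mathcal B$ and $\mathcal B_{\mathbf z}$, $\mathbf z\in\mathbb R^d$, not depending on $\theta$, such that for $\mathbf z\notin\mathcal B$ and $\mathbf z'\notin\mathcal B\cup\mathcal B_{\mathbf z}$,*

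$$e^{-\kappa}\le\mathbb E\mathcal L_{\mathbf z}\le e^\kappa,\qquad\mathbb E[\mathcal L_{\mathbf z}\mathcal L_{\mathbf z'}]\le e^\kappa,\qquad\mathbb E\mathcal L_{\mathbf z}^{1\pm s}\le e^{\pm s\chi+Cs^2V+\kappa}.\tag{16}$$

*Proof.* Let $\varphi_a(t)=e^{a\cos t}/I_0(a)$ and $\mu_{\mathbf z}=\lambda\Lambda f_{\mathbf z}$. Then $\mathcal L_{\mathbf z}$ is a product of $M$ independent copies of $e^{-\mu_{\mathbf z}}\varphi_a(\boldsymbol\omega^\top\mathbf z+\theta)$. Taking $t=|a|^{-1/2}$ in Section 4(i) shows that $\varphi_a\le6\sqrt{|a|}$ for $|a|\ge1$.

**Fourier expansion.** For $(\rho,\rho')\in\{(1,0),(1,1),(1+s,0),(1-s,0)\}$, write

$$\Gamma(a,t,t'):=\varphi_a(t)^\rho\varphi_a(t')^{\rho'}-1-\rho a\cos t-\rho'a\cos t'=\sum_{j,l\in\mathbb Z}g_{jl}(\boldsymbol\omega)e^{\mathrm i(jt+lt')}.$$

Consider the derivatives of $\Gamma$ of order at most two in each of $t,t'$. They are smooth and vanish to second order at $a=0$, so they are bounded by $Ca^2$ for $|a|\le1$. For $1\le|a|\le A$, the product $\varphi_a^\rho\varphi_a^{\rho'}$ is at most $36|a|$ and each differentiation costs a factor $C|a|$. In that range they are bounded by $C|a|^5\le CA^3a^2$. Applying $(1-\partial_t^2)(1-\partial_{t'}^2)$ to $\Gamma$, we conclude that

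$$g_{jl}=\frac{CA^3\lambda^2\varsigma^2}{(1+j^2)(1+l^2)}\,b_{jl}\qquad\text{with}\quad|b_{jl}|\le w^2/\varsigma^2.\tag{17}$$

**Exceptional sets.** We require $|\hat w|\le\epsilon\varsigma$ at $\mathbf z$ and $\mathbf z'$. For all four exponent pairs we also require

$$|\hat b_{jl}(j\mathbf z+l\mathbf z')|\le\epsilon\qquad\text{whenever }0<|j|\vee|l|\le1/\epsilon.$$

By Lemma 9, each requirement involving one point excludes a $D(\epsilon)$-coverable set. Let $\mathcal B$ be the union of these sets. For fixed $\mathbf z$, each requirement with $jl\ne0$ excludes a $D(\epsilon)$-coverable set of points $\mathbf z'$. Let $\mathcal B_{\mathbf z}$ be their union. Both unions have at most $40\epsilon^{-2}$ members.

**Moments.** Substitute $t=\boldsymbol\omega^\top\mathbf z+\theta$ and $t'=\boldsymbol\omega^\top\mathbf z'+\theta$, and integrate the series term by term. For $|j|\vee|l|>1/\epsilon$ use $|\hat b_{jl}|\le1$, noting that $(1+j^2)^{-1}(1+l^2)^{-1}$ sums to at most $C\epsilon$ over these indices. By (17), the terms with $(j,l)\neq(0,0)$ contribute at most $CA^3\lambda^2\varsigma^2\epsilon$ in total. With $\epsilon_1=\kappa/(8M)$, the choice (15) gives

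$$\left|\Lambda\left[\varphi_a(t)^\rho\varphi_a(t')^{\rho'}\right]-1-\rho\mu_{\mathbf z}-\rho'\mu_{\mathbf z'}-\Lambda g_{00}\right|\le\epsilon_1,\qquad\mu_{\mathbf z}^2\le\epsilon_1.\tag{18}$$

When $\rho'=0$, this only uses $\mathbf z\notin\mathcal B$. From $1+y\le e^y$ we get

$$\mathbb E[\mathcal L_{\mathbf z}^\rho\mathcal L_{\mathbf z'}^{\rho'}]\le\exp(M\Lambda g_{00}+\kappa).$$

For the pairs $(1,0)$ and $(1,1)$, $g_{00}=0$. For the other two, $g_{00}=J(1\pm s)-1$, where $J(\rho)=\frac1{2\pi}\int_0^{2\pi}\varphi_a^\rho$. We have $J(1)=1$ and $J'(1)=a\ell'(a)-\ell(a)$. Also, for $\rho\in[1/2,3/2]$,

$$J''(\rho)=\frac1{2\pi}\int_0^{2\pi}\varphi_a^\rho\log^2\varphi_a\le Ca^2.$$

Indeed, for $|a|\le1$ use $|\log\varphi_a|\le2|a|$, and for $|a|\ge1$ use $y^\rho\log^2y\le C(1+y^2)$. Taylor's formula now gives the last bound in (16).

For the lower bound, $\epsilon_1\le1/8$ implies $y:=\mu_{\mathbf z}-\epsilon_1\ge-1/2$. Hence $\log(1+y)\ge y-y^2\ge\mu_{\mathbf z}-4\epsilon_1$, and (18) gives $\mathbb E\mathcal L_{\mathbf z}\ge e^{-4M\epsilon_1}\ge e^{-\kappa}$. ∎

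### 5.5 Bounding $\mathcal G(T)$ from Above

**Lemma 11** *Let $T$ be $e^h$-coverable, and put $h^+=h+C_1\log(Q(2+h))+\kappa$. With $n$ as in (15),*

$$\mathcal G(T)\le\max\left\{\Phi_w\left(\frac{h^+}M\right)+\frac{h^+}{M\bar\lambda},\ C\Phi_w\left(\frac{\log(nQ)}M\right)\right\}+\frac{C\varsigma}{\sqrt M}.\tag{19}$$

*Moreover, for every bounded $T$ and every $\epsilon'\in(0,1]$,*

$$\mathcal G(T)\le\max\left\{\Lambda|w|+\epsilon'\varsigma,\ C\Phi_w\left(\frac{\log(D(\epsilon')Q)}M\right)\right\}+\frac{C\varsigma}{\sqrt M}.\tag{20}$$

*Proof.* Choose $\lambda$ by Section 4(vi) with $u=h^+/M$. Take $\mathcal B$ from Lemma 10 with $s=1/2$, and then $\mathcal Z\subset T\setminus\mathcal B$ from Lemma 8. Replacing $\theta$ by $\theta+\pi$ changes the sign of $G_{\mathbf z}$, so $\mathbb E\mathcal L_{\mathbf z}\le e^\kappa$ holds for both signs. Bounding a maximum by a sum and using Jensen's inequality,

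$$M\lambda\mathcal G(\mathcal Z)-M\psi_w(\lambda)\le\log(2\#\mathcal Z)+\kappa\le h^+.$$

This bounds $\mathcal G(T\setminus\mathcal B)$. Apply (14) to $T\cap\mathcal B$ and combine the two parts by (13) to obtain (19).

For (20), use the exceptional set $\{|\hat w|>\epsilon'\varsigma\}$ instead. It is $D(\epsilon')$-coverable, and outside it $|G_{\mathbf z}|\le\Lambda_M|w|+\epsilon'\varsigma$. ∎

### 5.6 Bounding $\mathcal G(T)$ from Below

**Lemma 12** *Suppose that $T$ has a 1-separated subset with at least $e^h$ points, where $h\ge0$. With $n$ as in (15) and $\mathcal R=\varsigma\sqrt{\kappa/M}+\tau\kappa/M$,*

$$\mathcal G(T)\ge\Phi_w\left(\frac{(h-\log n-C\kappa)_+}M\right)-\frac h{M\bar\lambda}-C\mathcal R.\tag{21}$$

*Proof.* **Choice of parameters.** Let $\Delta=C_3(\sqrt{\kappa V}+\kappa)$ with $C_3$ a large absolute constant, and let $h'=h-\log(4\cdot3^dn)$. If $h'\le2C_3\kappa$, (21) is trivial. Otherwise, $\chi+\Delta$ is continuous in $\lambda$ and tends to $C_3\kappa<h'$ as $\lambda\downarrow0$. Take the largest $\lambda\in(0,\bar\lambda]$ with $\chi+\Delta\le h'$. Then either $\chi+\Delta=h'$ or $\lambda=\bar\lambda$. Apply Lemma 10 with $s=\frac12\wedge\sqrt{\kappa/V}$, for which $s^2V\le\kappa$ and $s\Delta\ge C_3\kappa/2$.

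**Choice of points.** Delete from the separated set its at most $3^dn$ points in $\mathcal B$. Repeatedly select a remaining point $\mathbf z$ and delete it together with the points in $\mathcal B_{\mathbf z}$. Each step removes at most $3^dn+1$ points. We obtain a finite set $\mathcal Z$ of $N\ge e^{h'}\ge e^{\chi+\Delta}$ points, with (16) valid for every point and every pair of distinct points.

**Second moment.** Let $E_{\mathbf z}=\{|\log\mathcal L_{\mathbf z}-\chi|\le\Delta\}$. For $C_3$ large, (16) gives

$$\mathbb E[\mathcal L_{\mathbf z}\mathbb 1_{E_{\mathbf z}^c}]\le e^{-s(\chi+\Delta)}\mathbb E\mathcal L_{\mathbf z}^{1+s}+e^{s(\chi-\Delta)}\mathbb E\mathcal L_{\mathbf z}^{1-s}\le2e^{-s\Delta+C\kappa}\le\frac{e^{-\kappa}}2.$$

Hence $X=N^{-1}\sum_{\mathbf z\in\mathcal Z}\mathcal L_{\mathbf z}\mathbb 1_{E_{\mathbf z}}$ satisfies

$$\mathbb EX\ge e^{-\kappa}/2,\qquad\mathbb EX^2\le N^{-1}e^{\chi+\Delta+\kappa}+e^\kappa\le2e^\kappa.$$

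By the Cauchy–Schwarz inequality, $\mathbb P(X>0)\ge e^{-3\kappa}/8>e^{-6\kappa}$. So $U=\max_{\mathbf z\in\mathcal Z}\log\mathcal L_{\mathbf z}$ is at least $\chi-\Delta$ with probability greater than $e^{-6\kappa}$.

**Concentration.** Lemma 7 applies to $U$, with functions $\lambda f_{\mathbf z}-\ell(\lambda w)$ and envelope $2\lambda|w|$. Take $x=6\kappa$ there. Since $\sqrt{\kappa V}+\lambda\tau\kappa=M\lambda\mathcal R$, we get

$$\mathbb EU\ge\chi-\Delta-CM\lambda\mathcal R\ge\chi+\Delta-2C_3\kappa-C'M\lambda\mathcal R.$$

On the other hand, $\mathbb EU\le M\lambda\mathcal G(T)-M\psi_w(\lambda)$. In both cases for $\lambda$ we have $(\chi+\Delta)/\lambda\ge h'/\lambda-h/\bar\lambda$. Therefore

$$\mathcal G(T)\ge\frac{(h'-2C_3\kappa)/M+\psi_w(\lambda)}\lambda-\frac h{M\bar\lambda}-C\mathcal R,$$

and (21) follows from the definition of $\Phi_w$. ∎

### 5.7 Proof of Theorem 3

Let $T=S_\Delta$ and $H=H(S)$. Constants may now depend on $\Lambda$ and $W$. Put

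$$\tau=2M\Phi(1/M),\qquad w=W\mathbb 1_{|W|\le\tau},\qquad\varsigma=\tau/\sqrt{c_0M}.$$

Replacing $W$ by $w$ changes (4) by at most $(\Lambda_M+\Lambda)|W-w|$. By Section 4(ii), (iv), (vii) and the variance bound of Lemma 7,

$$\mathbb E|\mathcal E_M(S)-\mathcal G(T)|+\sup_u|\Phi(u)-\Phi_w(u)|\le C\Phi(1/M)\le Cr_M.\tag{22}$$

Also $\varsigma/\sqrt M+\tau/M\le Cr_M$. Section 4(v) gives $\varsigma\ge c$ and $r_M\ge cM^{-1/2}$.

#### 5.7.1 Part (a)

By Assumption 2, (12) holds with $\beta=\delta/2$ and $Q=C\sqrt M$. If Assumption 4 also holds, Hölder's inequality gives $W\|\boldsymbol\omega\|_2^\beta\in L^2$ for a small $\beta>0$, and we take $Q$ constant instead. In both cases $\Phi(\log Q/M)\le Cr_M$. The claim follows from (14) and (22).

#### 5.7.2 Part (b)

Keep $\beta,Q$ as in part (a), and choose

$$h=H\wedge M^2,\qquad L=\log(Q(2+h)),\qquad\kappa=1,\qquad\bar\lambda=h^+/\tau.$$

In (15) we have $A=h^+$ and $M\bar\lambda^2\varsigma^2=A^2/c_0$, so $1/\epsilon\le CA^5$. The value $K=M$ is always admissible, because $w^2\le M\varsigma^2$. Under Assumption 4 we take $K=C\epsilon^{-2/\delta}$ instead, by Markov's inequality. Assumption 3(b) allows $R(t)\le Ct^{-1/\delta}$ for $t\le1$. In both cases it follows that $\log(nQ)\le CL$.

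The terms $h^+/(M\bar\lambda)$ and $\mathcal R$ are at most $Cr_M$. If $H\le M^2$, then (19), (21) and (22) give

$$\Phi\left(\frac{(h-C_4L)_+}M\right)-Cr_M\le\mathcal G(T)\le\max\left\{\Phi\left(\frac{h+C_4L}M\right),\ C\Phi\left(\frac LM\right)\right\}+Cr_M.\tag{23}$$

If $H>M^2$, the lower bound is unchanged. By Section 4(iv), both $\Phi(h/M)$ and $\Phi(H/M)$ are then within $Ce^{-2M}\le Cr_M$ of $\Lambda|W|$. The upper bound in (23) follows from (20) with $\epsilon'=M^{-1/2}$, since $\log(D(\epsilon')Q)\le CL$.

It remains to show that both ends of (23) are within $Cr_M$ of $\Phi(h/M)$.

- **Without Assumption 4:** Here $L\le C\log(eM)$, and subadditivity of $\Phi$ suffices.
- **With Assumption 4:** Here $L\le C\log(2+h)$. If $h\le2C_4L$, then $h$ is bounded and every term is $\mathcal O(M^{-1/2})$. Otherwise, concavity and Section 4(iv) bound the slope of $\Phi$ on $[h/(2M),\infty)$ by $C\sqrt{M/h}$. Shifting the argument by $C_4L/M$ therefore changes $\Phi$ by at most $CL/\sqrt{Mh}\le C/\sqrt M$. Finally, $\log(2+h)\le2\log(2+(h\wedge M))$. With $c$ from Section 4(v), this gives
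$$C\Phi(L/M)\le C'\sqrt{L/M}\le c\sqrt{(h\wedge M)/M}+C''/\sqrt M\le\Phi(h/M)+C''/\sqrt M.$$

Together with (22), this proves (10).

#### 5.7.3 Part (c)

By (22), $\mathbb E|\mathcal E_M(S)-\mathbb E\mathcal E_M(S)|\le C\Phi(1/M)$. So it is enough to locate the mean.

We now use the weight $w=W\mathbb 1_{\|\boldsymbol\omega\|_2\le r}$ with $r$ fixed. For it we may take $\tau=\varsigma=1+\sup|w|$, $\beta=1$, $Q=2+r$ and $K=1$. We claim that for every $\eta\in(0,1)$,

$$|\mathcal G(T)-\Phi_w(H/M)|\le C_r\,\eta\sqrt{1\wedge(H/M)}+C_{r,\eta}M^{-1/2}.\tag{24}$$

Choose

$$h=H\wedge(M/\eta),\qquad\kappa=1\vee\eta^4h,\qquad\bar\lambda=\eta^{-2}\sqrt{(1+h)/M}.$$

Then $\kappa\le M$. The quantities $A$ and $M\bar\lambda^2/\kappa$ are at most $C_{r,\eta}$, so $n\le C_{r,\eta}$. The numerators $h^+$ and $(h-\log n-C\kappa)_+$ in (19) and (21) differ from $h$ by at most $C\eta^4h+C_{r,\eta}$. Moreover, $|\Phi_w(u)-\Phi_w(u')|\le\tau\sqrt{|u-u'|}$ by Section 4(iii) and (iv). Thus the right sides of (19) and (21) differ from $\Phi_w(h/M)$ by at most

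$$C_r\eta^2\sqrt{h/M}+C_{r,\eta}M^{-1/2}.$$

As $\eta\sqrt{h/M}\le\sqrt{1\wedge(H/M)}$, this proves (24) when $H\le M/\eta$. When $H>M/\eta$, use (20) with $\epsilon'=\eta$ in place of (19). In that case $\Phi_w(h/M)$ and $\Phi_w(H/M)$ are within $C_r\eta$ of $\Lambda|w|$ by Section 4(iv), and (24) follows again.

Passing from $w$ to $W$ changes the expected error by at most $2\Lambda|W-w|$, and the norm by at most $\Lambda|W-w|$. Letting $M\to\infty$, then $\eta\to0$, then $r\to\infty$ proves the first statement.

For the second, note that the proof of (a) did not use the monomial form of $W$, so it applies to the weight $W-w$. By Section 4(ii) and (iv), the two changes then add up to at most

$$4\|W-w\|_{L^2}\sqrt{1\wedge(H/M)}+C_rM^{-1/2}.$$

Take $r$ large and then $\eta$ small in (24), and use Section 4(v). ∎

### 5.8 Proofs of Corollaries 4 and 5

For Corollary 4, apply (9) to the functions in (4) and their negatives. The envelope is $|W|$, so $v\le\Lambda W^2$. Then use Theorem 3(b) or (a).

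For Corollary 5, truncate $W$ at a deterministic level $\tau_M$, and apply Lemma 7 with $x=2\log M$. By the Borel–Cantelli lemma, a.s. for all large $M$,

$$|\mathcal E_M(S_M)-\mathbb E\mathcal E_M(S_M)|\le2(\|W\|_{L^2}\wedge\tau_M)\sqrt{\frac{\log M}M}+\frac{4\tau_M\log M}M+(\Lambda_M+3\Lambda)\left[|W|\mathbb 1_{|W|>\tau_M}\right].\tag{25}$$

**Part (i).** Take $\tau_M$ constant, use the strong law of large numbers, and then let the constant grow. This shows that the left side of (25) tends to zero a.s. Theorem 3(c) gives the limit. The consistency criterion follows from Section 4(iii) and (v).

**Part (ii).** Take $\tau_M=\sqrt{M/\log M}$ and use $|W|\mathbb 1_{|W|>\tau_M}\le W^2/\tau_M$. By the strong law, (25) is $\mathcal O_{a.s.}(\sqrt{\log M/M})$. Theorem 3(a) and (b), with Section 4(iv), give the two direct statements.

For the converse, let $e_M$ be the supremum over $S$ of the left side of (10), and let $u_M=e_M\vee M^{-1/2}$. By Theorem 3(c), $u_M\to0$. Take balls of diameter $e^{Mu_M}$. By (5), $\mathcal E_M(S_M)\ge\Phi(u_M)-\mathcal O_p(u_M)$. The rate in (2) equals $\sqrt{u_M}$, whereas $\Phi(u_M)/\sqrt{u_M}\to\infty$ by Section 4(v).

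**Part (iii).** We first show that, for any compact sets $S^{(i)}$ with $H(S^{(i)})\le Ci$,

$$\max_{1\le i\le\log^2M}\left|\mathcal E_M(S^{(i)})-\mathbb E\mathcal E_M(S^{(i)})\right|=\mathcal O_{a.s.}\left(\sqrt{\log\log M/M}\right).\tag{26}$$

Let $M_j=\lceil\exp(j^{1/3})\rceil$. Then $M_{j+1}-M_j\le CM_jj^{-2/3}$, and only indices $i\le Cj^{2/3}$ matter for $M\in[M_j,M_{j+1}]$. Fix such an $i$. The variable $U_m=m\mathcal E_m(S^{(i)})$ is the norm of a random walk in the space of continuous functions on $S^{(i)}_\Delta$.

Apply Theorem 1 with $\Psi(y)=y^{2+\delta}$, $\tau^{2+\delta}=M_{j+1}\Lambda|W|^{2+\delta}$, $x=3\log j$ and $y=\sqrt{M_j}$. For large $j$ and all $m\le M_{j+1}$,

$$\mathbb P\left(|U_m-\mathbb EU_m|>C\sqrt{M_j\log j}\right)\le2j^{-3}+CM_j^{-\delta/2}\le3j^{-3}.$$

This controls $U_{M_j}$. For $m\le M_{j+1}-M_j$, Theorem 3(a) gives $\mathbb EU_m\le C\sqrt{mi}\le C\sqrt{M_j}$. Hence $\mathbb EU_M$ varies by at most $C\sqrt{M_j}$ over the block. By Theorem 15, the walk moves by at most $C\sqrt{M_j\log j}$ over the block, outside an event of probability $9j^{-3}$. These probabilities are summable over $i$ and $j$, and $\log j\asymp\log\log M_j$. This proves (26).

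For the first claim of (iii), part (ii) handles those $M$ with $\log|S_M|\ge\log M$. For the others, let $S^{(i)}$ be a ball of diameter $e^i$ and take $i=1+\lfloor(\log|S_M|)_+\rfloor$. Then $\mathcal E_M(S_M)\le\mathcal E_M(S^{(i)})$, and (26) with Theorem 3(a) gives the bound.

For the second claim, if $H_M>\log^2M$, the deviation in (25) is $o(\Phi(H_M/M))$ and Theorem 3(c) applies. Otherwise let $i=\lfloor H_M\rfloor$. The set $S_M$ lies between the first and the last set of the sequence whose entropy has integer part $i$. Apply (26) and Theorem 3(c) to these two families. By Section 4(iii) and (v), both resulting errors are a.s. equivalent to $\Phi(H_M/M)$. ∎

### 5.9 Proof of the Properties in Section 4

- **Property (i):** $\ell$ is the cumulant generating function of the cosine of a uniform angle. So it is even, convex and at most $|a|$. The series $I_0(a)=\sum_j(a^2/4)^j/(j!)^2$ gives $\ell(a)\le a^2/4$, and $\ell(a)\sim a^2/4$ at zero. Convexity then yields the lower bound. The comparison with $\cosh$ holds coefficientwise, because $\binom{2j}j\ge2^j$. For the last inequality, restrict the integral defining $I_0(|a|)$ to $[0,t]$.
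- **Property (ii):** Monotonicity is clear. If $1/\lambda=1/\lambda_1+1/\lambda_2$, convexity gives $\psi_{w+w'}(\lambda)/\lambda\le\psi_w(\lambda_1)/\lambda_1+\psi_{w'}(\lambda_2)/\lambda_2$. Add $u/\lambda$ and take infima.
- **Property (iii):** $\Phi_w$ is an infimum of increasing affine functions. The ratio $\psi_w(\lambda)/\lambda$ is nondecreasing, and it tends to zero as $\lambda\downarrow0$ by dominated convergence. Hence $\Phi_w(0+)=\Phi_w(0)=0$.
- **Property (iv):** The upper bounds follow from those on $\ell$. Taking $t=\pi e^{-u}$ in (i) gives $u+\ell(a)\ge|a|\cos(\pi e^{-u})$, and hence the lower bound.
- **Property (v):** Let $0<c<\Lambda w^2/4$. By Fatou's lemma, $\psi_w(\lambda)\ge c\lambda^2$ on some interval $(0,\lambda_0]$. Beyond it, $\psi_w(\lambda)/\lambda\ge c\lambda_0$. Thus $\Phi_w(u)\ge2\sqrt{cu}\wedge c\lambda_0$. Combine this with (iv).
- **Property (vi):** The infimum over $(0,\bar\lambda]$ is attained. For $\lambda>\bar\lambda$, the objective is at least $\psi_w(\bar\lambda)/\bar\lambda$, which is its value at $\bar\lambda$ minus $u/\bar\lambda$.
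- **Property (vii):** Some $\lambda$ satisfies $(1/M+\psi_W(\lambda))/\lambda\le\tau/M$. Then $\lambda\ge1/\tau$, so $\tau\psi_W(1/\tau)\le\psi_W(\lambda)/\lambda\le\tau/M$. By (i), $\Lambda[(W/\tau)^2\wedge|W/\tau|]\le1/(c_0M)$, which contains both claims.
- **Property (viii):** By symmetrization with independent signs $\varepsilon_m$, the left side is at most $\frac2M\mathbb E\max_j|\sum_m\varepsilon_mg_j(\boldsymbol\omega_m)|$. Given the frequencies, Jensen's inequality bounds the expected maximum by
$$\frac{\sqrt2}\lambda\left[\log(2N)+\sum_m\log\cosh\left(\lambda w(\boldsymbol\omega_m)/\sqrt2\right)\right].$$
Use (i), take expectations and optimize over $\lambda$. ∎

### 5.10 External Statements

**Theorem 13 (Klein and Rio, 2005, Theorems 1.1–1.2)** *Let $X_1,\ldots,X_M$ be independent. Consider a countable family of tuples $(f_1,\ldots,f_M)$ of measurable functions with $|f_m|\le c$ and $\mathbb Ef_m(X_m)=0$. Put $Z=\sup\frac1M\sum_mf_m(X_m)$ and $v=\sup\frac1M\sum_m\mathbb Ef_m^2(X_m)+2c\,\mathbb EZ$. Then $\mathbb P(\pm(Z-\mathbb EZ)\ge t)\le\exp(-Mt^2/(2v+3ct))$ for $t>0$.*

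**Theorem 14 (Freedman, 1975)** *Let $(d_m)$ be martingale differences with $|d_m|\le c$, whose conditional variances sum to at most $V$ a.s. Then $\mathbb P(\sum_md_m\ge t)\le\exp(-t^2/(2V+2ct/3))$ for $t>0$.*

**Theorem 15 (Etemadi, 1985)** *The partial sums $\Sigma_m$ of independent random vectors in a separable Banach space satisfy $\mathbb P(\max_{m\le M}\|\Sigma_m\|>3t)\le3\max_{m\le M}\mathbb P(\|\Sigma_m\|>t)$ for $t>0$.*
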